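# On the Exact Convergence Rate of Projected Gradient Descent for the Back-Projection and Least Squares Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear inverse problems are often solved by projected gradient descent (PGD) with a least squares (LS) or a back-projection (BP) fidelity term. Tirer and Giryes bounded the convergence rate of both methods by a restricted eigenvalue over the tangent cone at the solution. We determine the true asymptotic rate for $m$ Gaussian measurements in dimension $n$, for any polyhedral prior, regularization level and positive noise level. This rate is strictly smaller than their bound whenever the solution lies on a proper face of the feasible set. We find the exact conditional distribution of the eigenvalue that governs it, and a closed form for the rate in high dimension. If the true signal is feasible, one BP iteration is asymptotically worth at least $(1+\sqrt{m/n})^2$ LS iterations, although the two minimizers differ. If it is infeasible, BP can be slower than LS by an arbitrarily large factor.

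## 1. Introduction

Many imaging tasks ask for a signal $x_{gt}\in\mathbb R^n$ given $m<n$ noisy linear measurements
$$y=Ax_{gt}+e .$$
The measurements do not determine the signal. One therefore chooses a prior $s$ and a level $R$, and minimizes a fidelity term over $\mathcal K=\{x:s(x)\le R\}$. We consider the least squares term and the back-projection term of [19],
$$\ell_{LS}(x)=\tfrac12\|y-Ax\|^2,\qquad \ell_{BP}(x)=\tfrac12\|A^\dagger(y-Ax)\|^2,$$
where $A^\dagger=A^T(AA^T)^{-1}$. With the usual step-size, PGD reads
$$x_{t+1}=\mathcal P_{\mathcal K}\big(x_t+\mu W(y-Ax_t)\big),$$
where $(W,\mu)=(A^T,\|A\|^{-2})$ for LS and $(W,\mu)=(A^\dagger,1)$ for BP.

In experiments BP needs fewer iterations. To explain this, Tirer and Giryes [20, Theorem 3.1] extended a result of Oymak, Recht and Soltanolkotabi [15] to both objectives and to arbitrary $R$. For convex $s$ and $s(x_*)=R$, their theorem states that
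$$\|x_{t+1}-x_*\|\le\rho\,\|x_t-x_*\|+\mu\xi. \tag{1.1}$$
Here $\rho=\sup u^T(I-\mu WA)v$ and $\xi=\sup v^TW(y-Ax_*)$, with $u,v$ ranging over vectors of norm at most one in the tangent cone of $\mathcal K$ at $x_*$. When $x_*$ is the minimizer, first-order optimality gives $\xi=0$.

This leaves three questions. Is $\rho$ the true rate? What is the value of the rate, given that $x_*$ and its cone depend on $A$? And is BP really faster? The comparison in [20] is between two upper bounds at a common point, whereas the two objectives have different minimizers.

Other work does not settle these questions. The estimates of [15] for Gaussian matrices, and of Thrampoulidis and Hassibi [17] for random matrices with orthonormal rows, need a cone that is independent of $A$. They therefore describe the approach to $x_{gt}$, down to a noise floor. The bounds of [1] likewise stop at a statistical tolerance. Local analyses [8, 12, 21] show that PGD identifies the active face and then contracts according to an eigenvalue of the Hessian on that face. They do not evaluate this eigenvalue when random data select the face. Gaussian comparison methods [10, 16, 18] give the estimation error precisely, and [2] gives the limiting spectral distribution of the Hessian at the minimizer for smooth losses. What is needed here is the smallest eigenvalue on a selected face.

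**Contribution.** We answer the three questions for Gaussian measurements and polyhedral priors, such as the $\ell_1$-norm, anisotropic total variation and box constraints.

- Theorem 3.1 replaces $\rho$ in (1.1), for large $t$, by a smaller factor $r$ that the iterates attain. It also gives the exact conditional law of the underlying eigenvalue in every dimension. Selecting the face has the same effect as adding one measurement and shrinking one direction.
- Theorem 3.2 gives $r$ in closed form for every $R$.
- Theorem 4.3 proves that BP is faster when $R\ge s(x_{gt})$, with an optimal constant. Proposition 4.4 shows that this hypothesis cannot be dropped.

To our knowledge these results are new. The reduction to an eigenvalue on the active face is not, and other borrowed tools are credited where they are used. Our results are narrower than (1.1) in two respects: they concern a random model with polyhedral priors, and we do not bound the number of iterations before the rate $r$ takes over.

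## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest eigenvalue, $\mathbb B^n$ for the unit ball and $\operatorname{ri}$ for the relative interior. We put $P_A=A^\dagger A$, $Q_A=I-P_A$ and $H=WA$.

Throughout, $s$ is a maximum of finitely many affine functions and $\mathcal K\neq\emptyset$. Both $\mathcal K$ and $x_{gt}$ are deterministic, and $\mathcal D=\mathcal K-x_{gt}$. The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$. The noise $e\sim\mathcal N(0,\sigma^2I_m/n)$ is independent of $A$, with $\sigma>0$. A common rescaling of $A$ and $y$ does not change the iterates, so the normalization is immaterial.

In asymptotic statements $m/n\to\alpha\in(0,1)$, and $\bar\alpha=1-\alpha$. The data $\mathcal K,x_{gt},\sigma$ may depend on $n$ arbitrarily unless we say otherwise. Limits of random quantities as $n\to\infty$ are in probability.

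For BP it helps to move the noise to the signal domain. Write $A=(AA^T)^{1/2}V^T$, where $V$ has orthonormal columns and is independent of $AA^T$. The vector $(AA^T)^{-1/2}e$ is rotation invariant. Its squared norm is distributed as $\sigma^2\chi^2_m/\chi^2_{n-m+1}$, with independent chi-square variables [13, Theorem 3.2.12]. On an enlarged probability space we may therefore write
$$A^\dagger e=P_A\zeta,\qquad \zeta=\sigma\gamma/\chi, \tag{2.1}$$
where $\gamma\sim\mathcal N(0,I_n)$, $\chi^2\sim\chi^2_{n-m+1}$ and $P_A$ are independent.

**Definition 2.1.** Suppose that $y\notin A\mathcal K$, and let $x_*$ minimize the chosen objective over $\mathcal K$. The *active face* is the face of $\mathcal K$ that contains $x_*$ in its relative interior. Let $\mathcal L$ be the linear subspace parallel to it, $k=\dim\mathcal L$, and $\Pi$ the orthogonal projection onto $\mathcal L$. Let $H_{\mathcal L}$ be the operator $\Pi H$ restricted to $\mathcal L$. Put
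$$h=x_*-x_{gt},\qquad \nu=W(y-Ax_*),\qquad w=Q_A(h-\zeta).$$
The *alignment* of the error with the face is
$$\theta_{LS}=\frac{\|\Pi h\|^2}{\|h\|^2+\sigma^2},\qquad \theta_{BP}=\frac{\|\Pi w\|^2}{\|w\|^2}.$$

Each objective has its own $x_*$, $k$ and $\theta$, and we add subscripts when needed. If $y\in A\mathcal K$, the data can be fitted exactly. We then set $k=m$ and do not study the rate.

## 3. Exact PGD Convergence Rates

We begin with a prior for which no face is selected, and then treat the general case. The proofs are in Appendix A.

### 3.1. Warm-Up: An Affine Prior

Let $\mathcal K$ be an affine subspace of dimension $k$, with $k/n\to\omega\in(0,\alpha)$. PGD is then a linear iteration with rate $r=1-\mu\sigma_{\min}(H_{\mathcal L})$. The matrix $H_{\mathcal L}$ is a Wishart matrix for LS and a block of a random projection for BP. Their spectral edges are classical [3, 22], and give
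$$1-r_{LS}\to\frac{(\sqrt\alpha-\sqrt\omega)^2}{(1+\sqrt\alpha)^2},\qquad 1-r_{BP}\to\Big(\sqrt{\alpha(1-\omega)}-\sqrt{\omega\bar\alpha}\Big)^2. \tag{3.1}$$
For a general polyhedron, $A$ itself chooses $\mathcal L$ from an arbitrarily large family. We will see that (3.1) survives this selection when $x_{gt}\in\mathcal K$, and can fail otherwise.

### 3.2. General Analysis

**Theorem 3.1.** *Fix either objective. Almost surely on the event $y\notin A\mathcal K$, the minimizer $x_*$ is unique and $k<m$. If $k=0$, PGD reaches $x_*$ in finitely many steps, and we set $r=0$. On the event $1\le k<m$, the number $r=1-\mu\sigma_{\min}(H_{\mathcal L})$ has the following properties.*

*(i) Almost surely $0<r\le\rho$, with $r<\rho$ unless the active face is $\mathcal K$ itself, and every run of PGD satisfies*
$$\|x_{t+1}-x_*\|\le r\,\|x_t-x_*\|\quad\text{for all sufficiently large }t. \tag{3.2}$$

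*(ii) For every deterministic $x_0$, almost surely*
$$\lim_{t\to\infty}\frac{\|x_{t+1}-x_*\|}{\|x_t-x_*\|}=r .$$

*(iii) Conditionally on this event and on $(x_*,\theta)$,*
$$\frac{1-r}{\mu}\ \overset{d}{=}\ \sigma_{\min}(D_\theta JD_\theta),\qquad D_\theta=\operatorname{diag}\big(\sqrt{1-\theta},1,\dots,1\big). \tag{3.3}$$
*Here $J$ is the leading $k\times k$ block of $\tilde A^T\tilde A$ for LS and of $\tilde A^\dagger\tilde A$ for BP, and $\tilde A$ is an independent $(m+1)\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries.*

The prior, the signal, $R$ and $\sigma$ enter (3.3) only through $k$ and $\theta$. In particular, the number of faces plays no role. For BP the proof uses only that the row space of $A$ is uniformly distributed and that $A^\dagger e=P_A\zeta$ for an independent $\zeta$ with a density. It thus allows arbitrary singular values when the noise enters before the measurement.

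To state the high-dimensional limit, let $0<\omega<\alpha$ and define
$$f_{LS}(\theta)=\frac{(1-\theta)(\alpha\theta-\omega)}{\theta},\qquad f_{BP}(\theta)=\frac{(1-\theta)(\alpha\theta-\omega)}{\theta-\omega}.$$
Both functions are strictly concave on $[\omega/\alpha,1]$ and vanish at its endpoints. Their maximizers on this interval are
$$\theta^c_{LS}=\sqrt{\omega/\alpha},\qquad \theta^c_{BP}=\omega+\sqrt{\omega(1-\omega)\bar\alpha/\alpha}.$$
For each objective put
$$\Lambda(\omega,\theta)=f\big(\max\{\theta,\theta^c\}\big).$$
This function extends continuously to $[0,1]^2$, with $\Lambda(0,\theta)=\alpha(1-\theta)$ and $\Lambda=0$ for $\omega\ge\alpha$.

**Theorem 3.2.** *For each objective, on the event $1\le k<m$,*
$$r_{LS}=1-\frac{\Lambda_{LS}(k_{LS}/n,\theta_{LS})}{(1+\sqrt\alpha)^2}+o_P(1),\qquad r_{BP}=1-\Lambda_{BP}(k_{BP}/n,\theta_{BP})+o_P(1).$$

For $\theta\le\theta^c$ these are the warm-up rates (3.1). For $\theta>\theta^c$ one eigenvalue separates from the rest of the spectrum and slows PGD down. This is a transition of the kind known for spiked random matrices [4, 7]. Here the spike is created by the optimality conditions.

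## 4. Comparing the Two Objectives

Since $f_{BP}\ge f_{LS}$, we have $\Lambda_{BP}\ge\Lambda_{LS}$. So BP is faster at equal $k$ and $\theta$, which quantifies the intrinsic advantage described in [20]. It remains to account for the two minimizers being different. The proofs are in Appendix B.

### 4.1. Dimensions of the Active Faces

Let $g\sim\mathcal N(0,I_n/n)$.

**Condition 4.1.** The number $\sigma$ is fixed, and $\operatorname{dist}(\tau g,\mathcal D)\to\Delta(\tau)<\infty$ for every $\tau\ge0$. Moreover, $\lim_{\tau\to\infty}\Delta(\tau)/\tau>\sqrt{\bar\alpha}$ and $\inf_{\tau>0}\Phi(\tau)>0$, where
$$\Phi(\tau)=\frac{\Delta(\tau)^2+\sigma^2-\bar\alpha\tau^2}{2\tau}.$$

We also define
$$\Psi(\tau)=\Delta(\tau)-\sqrt{\bar\alpha\tau^2-\sigma^2}\quad(\tau\ge\sigma/\sqrt{\bar\alpha}),\qquad \omega(\tau)=1-\frac{\Delta(\tau)\Delta'(\tau)}{\tau}.$$

**Proposition 4.2.** *Under Condition 4.1, $\Phi$ and $\Psi$ have unique minimizers $\tau_{LS}$ and $\tau_{BP}$, respectively, and*
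$$k_{LS}/n\to\omega(\tau_{LS})<\alpha,\qquad k_{BP}/n\to\omega(\tau_{BP})<\alpha,\qquad \|h_{LS}\|^2+\sigma^2\to\alpha\tau_{LS}^2 .$$

The LS statements are of a known type; see, e.g., [10]. The use of the proposition is that it places both objectives on a single curve $\omega(\tau)$.

### 4.2. Faster Convergence for BP When the Signal Is Feasible

The next theorem does not assume Condition 4.1.

**Theorem 4.3.** *Suppose that $R\ge s(x_{gt})$. Then*
$$k_{BP}\le k_{LS}+o_P(n),$$
*and for each objective $\theta\le k/m+o_P(1)$ on the event $k<m$. Consequently, Theorem 3.2 holds with $\theta$ replaced by $0$, and on the event $1\le k_{LS}<m$,*
$$1-r_{BP}\ \ge\ (1+\sqrt\alpha)^2\,(1-r_{LS})-o_P(1). \tag{4.1}$$
*The constant $(1+\sqrt\alpha)^2$ in (4.1) cannot be increased.*

By Bernoulli's inequality, (4.1) gives $r_{BP}\le r_{LS}^{(1+\sqrt\alpha)^2}+o_P(1)$. At the ratio $m/n=1/2$ used in [20], one BP step is thus worth at least $2.9$ LS steps.

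The rates in (4.1) stay bounded away from one in the usual recovery regime. Indeed, suppose that $R=s(x_{gt})$ and that the tangent cone $\mathcal C$ at $x_{gt}$ satisfies $\mathbb E\|\mathcal P_{\mathcal C}(g)\|^2\le\delta<\alpha$. The proof then also gives $k/n\le\delta+o_P(1)$ for both objectives, at every noise level.

### 4.3. Priors That Exclude the Signal

Both (4.1) and the warm-up formula can fail when $R<s(x_{gt})$.

**Proposition 4.4.** *Let $\eta>0$. Each of the following holds with probability tending to one for a suitable choice of $\alpha$, $\sigma$, $x_{gt}$ and $\mathcal K$.*

*(a) $\mathcal K$ is a box, $1\le k<m$ for both objectives, $r_{LS}\le\frac34+\eta$ and $r_{BP}\ge1-\eta$.*

*(b) $\mathcal K$ is an $\ell_1$-ball, and $1-r_{LS}$ is at most $\frac12+\eta$ times the value in (3.1) at $\omega=k_{LS}/n$.*

Part (a) shows that BP is not always faster, even when both methods use the same feasible set. Part (b) shows that the regime $\theta>\theta^c$ occurs in sparse recovery.

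## 5. Conclusion

For Gaussian measurements and polyhedral priors, the asymptotic rate of PGD is governed by the dimension of the active face and by the alignment of the error with that face. When the signal is feasible, the alignment has no effect in the limit and the BP face is no larger to leading order, so BP is provably faster. When the signal is infeasible, the order can be reversed. Curved or non-convex priors, the penalized formulation, and the time needed to identify the face remain outside this analysis.

## Appendix A. Proofs for Section 3

We translate by $x_{gt}$ and work with the faces of $\mathcal D$.

### A.1. A Fixed Face

Fix a deterministic face $\mathcal F$ of dimension $k<m$. Write its affine hull as $\bar h+\mathcal L$ with $\bar h\perp\mathcal L$. Almost surely $A$ is injective on $\mathcal L$, so the objective has a unique minimizer $h_{\mathcal F}=\bar h+u$ over the affine hull. Define $\nu_{\mathcal F}$, $\theta_{\mathcal F}$ and $w$ from $h_{\mathcal F}$ and $\mathcal L$ by the formulas of Definition 2.1. Then $\nu_{\mathcal F}\in\mathcal L^\perp$.

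**Lemma A.1.** *The vector $\nu_{\mathcal F}$ has a density on $\mathcal L^\perp$. If $k\ge1$, then given $(h_{\mathcal F},\nu_{\mathcal F},\theta_{\mathcal F})$, the eigenvalues of $H_{\mathcal L}$ are distributed as those of $D_{\theta_{\mathcal F}}JD_{\theta_{\mathcal F}}$.*

*For BP, let $\pi$ be the density of $\zeta$. With respect to Lebesgue measure on $u\in\mathcal L$, $\nu\in\mathcal L^\perp$ and $w\in\nu^\perp$, the triple $(u,\nu_{\mathcal F},w)$ has density proportional to*
$$\|\nu\|^{m-n}\,\pi(h_{\mathcal F}+\nu-w)\,\|w\|^{1-m}\,(1-\theta_{\mathcal F}). \tag{A.1}$$

*Proof.* We use orthonormal coordinates adapted to $\mathbb R^n=\mathcal L\oplus\mathcal L^\perp$. When $k=0$, the blocks that belong to $\mathcal L$ are absent.

**LS case.** Write $A=[G,G']$ and $G=US^{1/2}$ with $S=G^TG$. The frame $U$ is independent of the Wishart matrix $S$. Put $z=e-A\bar h$ and $T^2=\sigma^2+\|\bar h\|^2$. Then $z$ is a linear combination of the columns of $[G',e]$, and
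$$u=S^{-1/2}U^Tz,\qquad \nu_{\mathcal F}=G'^T(I-UU^T)z .$$

The matrix $[G',e]$ has i.i.d. Gaussian rows and is independent of $G$. Given $G$, its images under $U^T$ and $I-UU^T$ are therefore independent. The law of the first does not depend on $G$, and the law of the second depends only on $U$. Hence $(S,u)$ is independent of $\nu_{\mathcal F}$, and $u$ given $S$ is $\mathcal N(0,T^2S^{-1}/n)$. The joint density of $(S,u)$ is proportional to
$$(\det S)^{(m-k-1)/2}\,e^{-\frac n2\operatorname{tr}S}\cdot(\det S)^{1/2}\,e^{-\frac{n}{2T^2}u^TSu}.$$

So, given $u$, the matrix $H_{\mathcal L}=S$ is Wishart with $m+1$ degrees of freedom and scale $\Omega/n$, where
$$\Omega=\Big(I+\frac{uu^T}{T^2}\Big)^{-1}=I-\frac{uu^T}{\sigma^2+\|h_{\mathcal F}\|^2}.$$
That is, $H_{\mathcal L}$ is distributed as $\Omega^{1/2}J\Omega^{1/2}$. The eigenvalues of $\Omega$ are $1-\theta_{\mathcal F},1,\dots,1$, and the law of $J$ is orthogonally invariant. This proves the claim about eigenvalues.

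Given $(G,z)$, the rows of $G'$ are independent Gaussian vectors with covariance $(I-\bar h\bar h^T/T^2)/n\succ0$. Also $(I-UU^T)z\ne0$ almost surely. Thus $\nu_{\mathcal F}$ has a density.

**BP case.** Let $d=n-m$. The null space of $A$ is distributed as the range of a standard Gaussian $n\times d$ matrix, with blocks $Y_1\in\mathbb R^{k\times d}$ and $Y_2\in\mathbb R^{(n-k)\times d}$. Write $Y_2=US^{1/2}$ with $S=Y_2^TY_2$, and put $B=Y_1S^{-1/2}$. We may then take
$$\ker A=\{(Bx,Ux):x\in\mathbb R^d\}, \tag{A.2}$$
with $B,U,\zeta$ independent. Integrating out $S$ shows that $B$ has density proportional to $\det(I+BB^T)^{-n/2}$. Moreover,
$$H_{\mathcal L}=I-B(I+B^TB)^{-1}B^T=(I+BB^T)^{-1}.$$

Write $\zeta=(\zeta_1,\zeta_2)$, $w=(w_1,w_2)$ and $z=\bar h-\zeta_2$. By (2.1), the minimizer is characterized by $h_{\mathcal F}-\zeta=w-\nu_{\mathcal F}$, with $w\in\ker A$ and with $\nu_{\mathcal F}$ orthogonal to both $\ker A$ and $\mathcal L$. These conditions are solved by
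$$w_1=BU^Tz,\qquad w_2=UU^Tz,\qquad \nu_{\mathcal F}=-(I-UU^T)z,\qquad u=\zeta_1+w_1 .$$

Condition on $(U,\zeta)$ and rotate $\mathbb R^d$ so that $U^Tz$ points along the first axis. This does not change the law of $B$. The vectors above now depend on $B=[b_1,B_2]$ only through its first column $b_1=w_1/\|w_2\|$. Put
$$\Omega=(I+b_1b_1^T)^{-1}=I-\frac{w_1w_1^T}{\|w\|^2},\qquad \tilde B=\Omega^{1/2}B_2 .$$
The density of $(b_1,\tilde B)$ is proportional to
$$(1+\|b_1\|^2)^{-(m+1)/2}\,\det(I+\tilde B\tilde B^T)^{-n/2}.$$
Thus $\tilde B$ is independent of $b_1$ and has the law of $B$ with $m+1$ in place of $m$. Since $H_{\mathcal L}=\Omega^{1/2}(I+\tilde B\tilde B^T)^{-1}\Omega^{1/2}$, the claim about eigenvalues follows as before.

It remains to derive (A.1). Given $(U,\zeta)$, the density of $w_1$ is a constant times $\|w_2\|^{m+1-k}\|w\|^{-m-1}$. For fixed $U$, Lebesgue measure in $z=w_2-\nu$ has radial factors $\|w_2\|^{d-1}\|\nu\|^{m-k-1}$. After averaging over $U$, the two directions form a uniform orthonormal pair in $\mathcal L^\perp$. The averaged measure is therefore a constant times
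$$\|\nu\|^{m-n}\,\|w_2\|^{k+1-m}\,dw_2\,d\nu,\qquad \nu\in\mathcal L^\perp,\quad w_2\in\mathcal L^\perp\cap\nu^\perp .$$
Multiply by the density of $w_1$ and by $\pi(\zeta)$, substitute $\zeta_1=u-w_1$, and use $\|w_2\|^2=(1-\theta_{\mathcal F})\|w\|^2$. This gives (A.1), and in particular a density for $\nu_{\mathcal F}$. ∎

### A.2. Proof of Theorem 3.1

There are finitely many faces, so we may discard a null set for each of them. Let $\mathcal N_{\mathcal F}$ be the normal cone along $\mathcal F$. It spans $\mathcal L^\perp$.

*Uniqueness.* A minimizer exists because $A\mathcal K$ is closed. Suppose that $y\notin A\mathcal K$, and let $h\in\operatorname{ri}\mathcal F$ be a minimizer. Then $\nu\in\mathcal N_{\mathcal F}$ is a nonzero vector in the row space of $A$ that is orthogonal to $\mathcal L$. Almost surely this forces $k<m$, and so $h=h_{\mathcal F}$. By Lemma A.1, $\nu\in\operatorname{ri}\mathcal N_{\mathcal F}$. Any other minimizer $h'$ has $Ah'=Ah$, so $\nu^T(h'-h)=0$. Hence $h'\in\mathcal F$, and therefore $h'=h$.

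*Part (iii).* Up to a null set, $\mathcal F$ is the active face exactly when
$$h_{\mathcal F}\in\operatorname{ri}\mathcal F\quad\text{and}\quad\nu_{\mathcal F}\in\operatorname{ri}\mathcal N_{\mathcal F}. \tag{A.3}$$
Describing a selection event by optimality conditions is familiar from post-selection inference [11]. The event (A.3) is determined by the variables on which Lemma A.1 conditions. The conditional law in that lemma therefore holds on it, and summing over the faces proves (iii).

*Part (i).* PGD converges to the minimizer [5, Theorem 10.24]. By (A.3), the point $h+\mu\nu$ is interior to $\mathcal F+\mathcal N_{\mathcal F}$. On that set $\mathcal P_{\mathcal D}$ is the projection onto the affine hull of $\mathcal F$. So for all large $t$ we have $x_t-x_*\in\mathcal L$ and
$$x_{t+1}-x_*=(I-\mu H_{\mathcal L})(x_t-x_*). \tag{A.4}$$
This gives finite termination if $k=0$. Otherwise it gives (3.2), because $0\preceq I-\mu H_{\mathcal L}\preceq rI$.

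For a fixed face with $1\le k<m$, choose a unit eigenvector $v\in\mathcal L$ for $\lambda=\sigma_{\min}(H_{\mathcal L})$, as a function of $H_{\mathcal L}$. The law of $(I-\Pi)Hv$ is invariant under orthogonal maps of $\mathcal L^\perp$. This vector is also almost surely nonzero. For LS it equals $G'^TGv$, and for BP its squared norm is $\lambda-\lambda^2$ with $\lambda=(1+\|B\|^2)^{-1}$. In particular $v$ is not an eigenvector of $H$, so $r>0$.

The tangent cone along $\mathcal F$ contains $\mathcal L$, so $r\le\rho$. If the face is proper, the cone also contains a fixed unit vector $v'\perp\mathcal L$. By the previous paragraph, $v'^THv\neq0$ almost surely. For small $\varepsilon>0$, one of the vectors $\pm v+\varepsilon v'$ then has Rayleigh quotient for $I-\mu H$ larger than $r$. Thus $r<\rho$.

*Part (ii).* By (A.4), it suffices to show that $v^T(x_t-x_*)\ne0$ almost surely for every $t$.

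Fix $\mathcal F$ and a finite sequence of faces $\mathcal F_1,\dots,\mathcal F_t$. Let $\Pi_j$ be the projection onto the subspace parallel to $\mathcal F_j$. Define $\hat h_t$ by running PGD from $x_0-x_{gt}$, with the $j$th projection replaced by the projection onto the affine hull of $\mathcal F_j$. The true iterate is of this form for one of finitely many sequences. So it is enough to show that $v^T(\hat h_t-h_{\mathcal F})\ne0$ almost surely.

Given $A$, this quantity is affine in $e$. Replacing $e$ by $e+Av$ changes $h_{\mathcal F}$ by $v$ and changes $\hat h_t$ by $d_t$, where
$$d_0=0,\qquad d_j=\Pi_j\big((I-\mu H)d_{j-1}+\mu Hv\big).$$
If $v^Td_t\ne1$, the affine function is nonconstant and hence almost surely nonzero. We now show that $v^Td_t\neq1$ almost surely.

For BP, replace $B$ by $cB$ in (A.2), with $c>0$. This leaves $v$ unchanged, and $v^Td_t$ is analytic in $c$. As $c\to\infty$ we have $\|Hv\|^2=(1+c^2\|B\|^2)^{-1}\to0$, so $d_t\to0$. Thus $v^Td_t=1$ for at most countably many $c$. This suffices because $B$ has a density.

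For LS, condition on $G'$ and on the singular value decomposition of $G$, except for its smallest singular value $c$. The conditional law of $c$ has a density. The matrix $A(c)$ is affine in $c\in\mathbb R$, and $A(0)v=0$. Almost surely $A(0)$ has rank $\min\{m,n-1\}=m$, so
$$A(c)A(c)^T\succeq A(0)A(0)^T\succ0 .$$
By Rellich's theorem, the eigenvalues of $A(c)A(c)^T$ are given by $m$ analytic functions on $\mathbb R$, all positive. Whichever of them is used as $1/\mu$, the function $v^Td_t$ is analytic and vanishes at $c=0$. Again it equals $1$ for at most countably many $c$. ∎

### A.3. Proof of Theorem 3.2

We use the following classical facts about the Marchenko–Pastur and Wachter laws [3, 14, 22]. In the BP case they apply because the nonzero eigenvalues of $BB^T$ are those of the $F$-matrix $(Y_2^TY_2)^{-1}Y_1^TY_1$.

- The extreme singular values of $A$ tend to $1\pm\sqrt\alpha$.
- If $k/n\to\omega\in(0,\alpha)$, the spectral distribution of $J$ tends to a law $\mathsf m$, and $\sigma_{\min}(J)$ tends to its left edge $\lambda_-$. This edge is $(\sqrt\alpha-\sqrt\omega)^2$ for LS and $(\sqrt{\alpha(1-\omega)}-\sqrt{\omega\bar\alpha})^2$ for BP.
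- The $S$-transform of $\mathsf m$ is $1/(\alpha+\omega z)$ for LS and $(1+\omega z)/(\alpha+\omega z)$ for BP. In terms of
$$\vartheta(\lambda)=\Big(\int\frac{x}{x-\lambda}\,d\mathsf m(x)\Big)^{-1},$$
this says that $f(\vartheta(\lambda))=\lambda$ for $0\le\lambda<\lambda_-$.

A direct computation gives $\lambda_-=f(\theta^c)$. Since $\vartheta$ is continuous and decreasing with $\vartheta(0)=1$, it is the inverse of $f$ on $(\theta^c,1]$.

By (3.3), compactness and the continuity of $\Lambda$, it suffices to prove that
$$\sigma_{\min}(D_{\theta_n}JD_{\theta_n})\to\Lambda(\omega,\theta)$$
for deterministic sequences with $k/n\to\omega\in[0,\alpha]$ and $\theta_n\to\theta$.

Let $0<\omega<\alpha$, and let $\mathbf e_1$ be the first coordinate vector. The matrix $D_{\theta_n}JD_{\theta_n}$ has the same eigenvalues as $J-\theta_nJ^{1/2}\mathbf e_1\mathbf e_1^TJ^{1/2}$. Its smallest eigenvalue is therefore at most $\sigma_{\min}(J)$. It exceeds a given $\lambda<\sigma_{\min}(J)$ exactly when
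$$\theta_n\,\mathbf e_1^TJ(J-\lambda I)^{-1}\mathbf e_1<1 .$$
For $0<\lambda<\lambda_-$, orthogonal invariance shows that the left side tends to $\theta/\vartheta(\lambda)$. So the smallest eigenvalue tends to $\lambda_-$ if $\theta\le\theta^c$, and to $f(\theta)$ otherwise.

If $\omega=\alpha$, interlacing with smaller blocks gives $\sigma_{\min}(J)\to0$. If $\omega=0$, interlacing with larger blocks gives $\sigma_{\min}(J)\ge\alpha-o_P(1)$. Together with $J_{11}\to\alpha$, this yields the limit $\alpha(1-\theta)$. ∎

## Appendix B. Proofs for Section 4

We use two known results. The first is a special case of the convex Gaussian min-max theorem [18], which builds on [9, 16]. It is usually stated for compact sets. Closed sets follow by intersecting with growing balls.

**Lemma B.1.** *Let $\mathcal S\subset\mathbb R^n$ be closed. Let $g\in\mathbb R^n$, $g'\in\mathbb R^m$ and $g_0\in\mathbb R$ have i.i.d. $\mathcal N(0,1/n)$ entries. Put*
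$$X=\inf_{p\in\mathcal S}\|Ap-e\|,\qquad Y=\inf_{p\in\mathcal S}\Big(\|g'\|\sqrt{\|p\|^2+\sigma^2}-g^Tp+\sigma g_0\Big)_+ .$$
*Then $\mathbb P(X<c)\le2\,\mathbb P(Y\le c)$ for all $c$. If $\mathcal S$ is convex, then also $\mathbb P(X>c)\le2\,\mathbb P(Y\ge c)$.*

**Lemma B.2** (second-order Stein formula [6]). *If $Z\sim\mathcal N(0,I_m)$ and $F:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then*
$$\mathbb E\big(Z^TF(Z)-\operatorname{div}F(Z)\big)^2=\mathbb E\|F(Z)\|^2+\mathbb E\operatorname{tr}\big((\nabla F(Z))^2\big).$$

In Sections B.1 and B.2 we rescale $\mathcal D$ and $e$ so that the actual noise level is $\sigma=1$.

### B.1. Proof of Proposition 4.2

*Step 1: dimensions and residuals.* Given $A$, the LS residual $e-\mathcal P_{A\mathcal D}(e)$ is a 1-Lipschitz function of $e$. The conditions (A.3) are open, so its Jacobian is almost everywhere an orthogonal projection of rank $m-k$. This includes the case $k=m$.

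The same holds for the BP residual $\nu$ as a function of $A^\dagger e$. By (2.1), given $(P_A,\chi)$, the vector $A^\dagger e$ is Gaussian on the row space with covariance $\chi^{-2}I$. Also $\chi^2/n\to\bar\alpha$.

If $\operatorname{dist}(0,\mathcal D)$ is bounded, the right side of Lemma B.2 is of order $n$ in both cases. Hence
$$\alpha-\frac{k_{LS}}n=e^T(e-Ah_{LS})+o_P(1),\qquad \alpha-\frac{k_{BP}}n=\bar\alpha\,(A^\dagger e)^T\nu_{BP}+o_P(1). \tag{B.1}$$

*Step 2: LS over an enlarged set.* In Steps 2–4 we treat $\sigma>0$ as a parameter that multiplies the noise. For $\beta\ge0$ let $\mathcal D_\beta=\mathcal D+\beta\mathbb B^n$, and put
$$X_\beta=\inf_{p\in\mathcal D_\beta}\|Ap-e\|,\qquad \Phi_\beta(\tau)=\frac{(\Delta(\tau)-\beta)_+^2+\sigma^2-\bar\alpha\tau^2}{2\tau}.$$
We have the identity
$$\|g'\|\sqrt{\|p\|^2+\sigma^2}-g^Tp=\min_{\tau>0}\frac{\|p-\tau g\|^2+\sigma^2-(\|g\|^2-\|g'\|^2)\tau^2}{2\tau}, \tag{B.2}$$
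with the minimum at $\tau=\sqrt{\|p\|^2+\sigma^2}/\|g'\|$.

The fraction is jointly convex in $(p,\tau)$, even without its strictly convex term $\sigma^2/(2\tau)$. Its infimum over $p\in\mathcal D_\beta$ is thus a convex function of $\tau$. This function converges pointwise, hence locally uniformly, to $\Phi_\beta$, and $\Phi_\beta$ is strictly convex. By Condition 4.1, $\Phi_\beta$ tends to infinity at both $0$ and $\infty$, so it has a unique minimizer $\tau_\beta$. By convexity the infima over $\tau$ converge too, and Lemma B.1 gives
$$X_\beta\to(\min\Phi_\beta)_+ . \tag{B.3}$$

Next, apply the first inequality of Lemma B.1 to the set of $p\in\mathcal D_\beta$ with $\big|\sqrt{(\|p\|^2+\sigma^2)/\alpha}-\tau_\beta\big|\ge\varepsilon$. With probability tending to one, the optimal $\tau$ in (B.2) is at distance at least $\varepsilon/2$ from $\tau_\beta$ for all such $p$. So if $\min\Phi_\beta\ge0$, the infimum of $\|Ap-e\|$ over this set exceeds $\min\Phi_\beta$ by a fixed margin. In that case, for random points $p_n\in\mathcal D_\beta$,
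$$\|Ap_n-e\|\to\min\Phi_\beta\quad\Longrightarrow\quad\|p_n\|^2+\sigma^2\to\alpha\tau_\beta^2 . \tag{B.4}$$
Taking $\beta=0$ proves the claim about $\|h_{LS}\|$.

*Step 3: the BP value.* As in [17], we view BP as a Gaussian feasibility problem. The number $\|\nu_{BP}\|$ is the distance from $\mathcal D$ to $\{p:Ap=e\}$. Hence $X_\beta$ lies between the smallest and the largest singular value of $A$ times $(\|\nu_{BP}\|-\beta)_+$.

The function $\Delta$ is convex and 1-Lipschitz. So $\Psi$ is strictly convex, has slope $-\infty$ at the left end of its domain, and tends to infinity. It therefore has a unique minimizer $\tau_{BP}$, which is interior.

We have $\Phi_\beta(\tau)\le0$ exactly when $\tau$ is in the domain of $\Psi$ and $\Psi(\tau)\le\beta$. Thus $\min\Phi_\beta>0$ exactly when $\beta<\min\Psi$, and (B.3) gives
$$\|\nu_{BP}\|\to(\min\Psi)_+ .$$

Now let $\sigma=1$. Then $\min\Psi>0$, because $\min\Phi>0$. For $\beta=\min\Psi$ we have $\min\Phi_\beta=0$ and $\tau_\beta=\tau_{BP}$. The point $h_{BP}+\nu_{BP}$ solves $Ap=e$ and lies within $o_P(1)$ of $\mathcal D_\beta$. By (B.4),
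$$\|h_{BP}+\nu_{BP}\|^2+1\to\alpha\tau_{BP}^2 . \tag{B.5}$$

*Step 4: differentiating in $\sigma$.* The values $X_0$ and $\|\nu_{BP}\|$ are convex in $\sigma$, since each is the distance from a multiple of a fixed vector to a convex set. Near $\sigma=1$, their limits are bounded above by $\Phi(\tau_{LS})$ and $\Psi(\tau_{BP})$, with the minimizers frozen at their values for $\sigma=1$. These bounds are smooth in $\sigma$ and are attained at $\sigma=1$. Comparing left and right difference quotients shows that the derivatives at $\sigma=1$ converge:
$$\frac{e^T(e-Ah_{LS})}{\|e-Ah_{LS}\|}\to\frac1{\tau_{LS}},\qquad \frac{(A^\dagger e)^T\nu_{BP}}{\|\nu_{BP}\|}\to\frac1{\sqrt{\bar\alpha\tau_{BP}^2-1}}. \tag{B.6}$$

*Step 5: stationarity.* The function $\Delta^2$ is convex. The function $\Delta^2-\tau^2$ is concave, as a limit of infima of affine functions. So $\Delta^2$ is differentiable on $(0,\infty)$, and $\Delta$ is differentiable wherever it is positive. It is positive at $\tau_{BP}$ because $\min\Psi>0$. It is positive at $\tau_{LS}$ because $\Phi'=0$ forces $(\Delta^2)'>0$.

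Write $a=\Delta(\tau)/\tau$ and $b=\Delta'(\tau)$, so that $\omega(\tau)=1-ab$. The stationarity conditions are
$$\tau^{-2}=2ab-a^2-\bar\alpha\ \ \text{at }\tau_{LS},\qquad b=\frac{\bar\alpha\tau}{\sqrt{\bar\alpha\tau^2-1}}\ \ \text{at }\tau_{BP}. \tag{B.7}$$
By (B.1) and (B.6), the quantity $\alpha-k/n$ tends to $\Phi(\tau_{LS})/\tau_{LS}$ for LS and to $\bar\alpha\Psi(\tau_{BP})/\sqrt{\bar\alpha\tau_{BP}^2-1}$ for BP. Both limits are positive. By (B.7), each equals $ab-\bar\alpha=\alpha-\omega(\tau)$ at the respective minimizer. ∎

### B.2. Proof of Theorem 4.3

Now $0\in\mathcal D$. The functions $\tau\mapsto\mathbb E\operatorname{dist}(\tau g,\mathcal D)$ are convex, 1-Lipschitz and zero at $0$. By compactness and Gaussian concentration, every subsequence has a further subsequence along which $\Delta$ exists. It suffices to argue along such a subsequence.

Suppose first that $\inf\Phi\le0$. Then (B.2) and Lemma B.1 give $X_0\to0$, and hence $\|\nu_{BP}\|\to0$. By (B.1), $k/m\to1$ for both objectives, and the claims about $k$ and $\theta$ are immediate.

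Otherwise Condition 4.1 holds. Indeed, if the slope of $\Delta$ at infinity were at most $\sqrt{\bar\alpha}$, then $\Delta(\tau)\le\sqrt{\bar\alpha}\,\tau$ and $\Phi(\tau)\le1/(2\tau)$. Since $\Delta$ is convex with $\Delta(0)=0$, we have $0\le a\le b$, and both $a$ and $b$ are nondecreasing. Hence $\omega(\tau)$ is nonincreasing.

*The dimensions.* We claim that $\tau_{BP}\ge\tau_{LS}$. This is clear if $\bar\alpha\tau_{LS}^2\le1$. Otherwise, at $\tau_{LS}$ we have $b^2\ge ab>\bar\alpha$, and (B.7) gives
$$b^2(\bar\alpha-\tau^{-2})-\bar\alpha^2=(ab-\bar\alpha)(ab+\bar\alpha-2b^2)<0 .$$
This says that $\Psi'(\tau_{LS})<0$, which proves the claim. Proposition 4.2 now yields $k_{BP}\le k_{LS}+o_P(n)$.

*The LS alignment.* At $\tau=\tau_{LS}$, (B.7) gives $\tau^{-2}\ge ab-\bar\alpha=\alpha-\omega$. Therefore
$$\theta_{LS}\le\frac{\|h\|^2}{\|h\|^2+1}\to1-\frac1{\alpha\tau^2}\le\frac\omega\alpha .$$

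*The BP alignment.* All quantities now refer to BP and to $\tau_{BP}$. Let $h^\perp$ be the component of $h$ orthogonal to $\nu$. Let $c$ be the cosine of the angle between $w$ and $h^\perp$, with $c=0$ if $h^\perp=0$.

The density $\pi$ is radial and $w\perp\nu$. So the factor $\pi(h+\nu-w)$ in (A.1) depends on $w$ only through $\|w\|$ and $c$. Condition on $(h,\nu,\|w\|,c)$. The component of $w$ orthogonal to $h$ and $\nu$ is then uniform on a sphere, reweighted by $1-\theta$. Under the uniform law, concentration on the sphere gives
$$\theta\le c^2+(1-c^2)\,k/n+o_P(1), \tag{B.8}$$
uniformly in the conditioning. Reweighting by a decreasing function of $\theta$ can only reduce its upper tail probabilities. Hence (B.8) holds for the true law.

It remains to find $c$. By (B.7),
$$\tau^2=\frac{b^2}{\bar\alpha(b^2-\bar\alpha)},\qquad \bar\alpha\tau^2-1=\frac{\bar\alpha}{b^2-\bar\alpha}.$$
The decomposition $h+\nu=Q_Ah+A^\dagger e$ is orthogonal, and $\|A^\dagger e\|^2\to\alpha/\bar\alpha$. Also, $P_Ah^\perp$ is the component of $A^\dagger e$ orthogonal to $\nu$. Thus (B.5) and (B.6) give
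$$\|Q_Ah\|^2\to\frac{1-b^2}{b^2-\bar\alpha},\qquad \|P_Ah^\perp\|^2\to\frac{1-b^2}{\bar\alpha}.$$

Given $(P_A,P_A\zeta,\chi)$, the vector $h$ is fixed and $Q_A\zeta$ is an isotropic Gaussian vector in $\ker A$, with $\|Q_A\zeta\|\to1$. Therefore
$$\|w\|^2=\|Q_Ah\|^2+1+o_P(1),\qquad w^Th^\perp=\|Q_Ah\|\big(\|Q_Ah\|+o_P(1)\big).$$
Since $\|h^\perp\|^2=\|Q_Ah\|^2+\|P_Ah^\perp\|^2$, it follows that
$$c^2\to\frac{1-b^2}{\alpha}\cdot\frac{\bar\alpha}{b^2}.$$
This also holds when $b=1$, because then $\|Q_Ah\|\to0$ and $\|Q_Ah\|\le\|h^\perp\|$. As $b^2\ge ab=1-\omega$, the limit is at most $\omega\bar\alpha/(\alpha(1-\omega))$. By (B.8),
$$\theta_{BP}\le\omega+\frac{\omega\bar\alpha}{\alpha}+o_P(1)=\frac\omega\alpha+o_P(1).$$

*The rates.* For both objectives $\omega/\alpha\le\theta^c$, so $\theta$ may be replaced by $0$ in Theorem 3.2. The function $\Lambda_{LS}(\cdot,0)$ is continuous and nonincreasing, which gives
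$$\Lambda_{BP}(k_{BP}/n,0)\ge\Lambda_{LS}(k_{BP}/n,0)\ge\Lambda_{LS}(k_{LS}/n,0)-o_P(1).$$
This proves (4.1) when $k_{BP}\ge1$. When $k_{BP}=0$, it holds because $r_{BP}=0$ and $\Lambda_{LS}\le\alpha$.

If $\mathcal K$ is a line through $x_{gt}$, then $1-r_{BP}\to\alpha$ and $1-r_{LS}\to\alpha/(1+\sqrt\alpha)^2$. So the constant is optimal. ∎

For the statement that follows Theorem 4.3, note that $\mathcal D\subset\mathcal C$ gives $a^2\ge1-\delta>\bar\alpha$. Hence Condition 4.1 holds along the subsequence, and $\omega=1-ab\le\delta$.

### B.3. Proof of Proposition 4.4

Let $Z$ be a standard normal variable.

*Part (a).* Fix a small $\varepsilon>0$. Let $\mathcal D$ be the box defined by $|h_i|\le\varepsilon/\sqrt n$ for $i\le(1-\varepsilon)n$, by $h_n=1$, and by $h_i=0$ for all other $i$. Then
$$\Delta(\tau)^2=1+\varepsilon\tau^2+(1-\varepsilon)\,\mathbb E(\tau|Z|-\varepsilon)_+^2,\qquad \omega(\tau)=(1-\varepsilon)\,\mathbb P(\tau|Z|\le\varepsilon)>0 .$$
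Take $\sigma=\bar\alpha<\varepsilon$. Then Condition 4.1 holds.

For LS, $\|h\|\ge1$ implies $\tau_{LS}\ge1$, and so $\omega(\tau_{LS})\le\varepsilon$. Also $\theta_{LS}\le\varepsilon^2$. By Theorem 3.2, $r_{LS}\le\frac34+\eta$ with probability tending to one if $\varepsilon$ is small enough, whatever the value of $\bar\alpha\in(0,\varepsilon)$.

Fix such an $\varepsilon<\eta$ and let $\bar\alpha\to0$. Then
$$\sqrt{1+\varepsilon\tau_{BP}^2}-\sqrt{\bar\alpha}\,\tau_{BP}\le\Psi(\tau_{BP})\le\Psi(\sqrt{\bar\alpha})=\Delta(\sqrt{\bar\alpha})\to1 .$$
Hence $\tau_{BP}\to0$ and $\omega(\tau_{BP})\to1-\varepsilon$. Since $\Lambda_{BP}(\omega,\theta)\le1-\omega$, a small fixed $\bar\alpha$ gives $r_{BP}\ge1-\eta$ with probability tending to one.

*Part (b).* Fix a large $\lambda$ and put
$$\varepsilon=\mathbb P(|Z|>\lambda),\qquad \omega=\varepsilon+(1-\varepsilon)\varepsilon,$$
$$\kappa=\varepsilon\lambda-(1-\varepsilon)\,\mathbb E(|Z|-\lambda)_+,\qquad q=\varepsilon(1+\lambda^2)+(1-\varepsilon)\,\mathbb E(|Z|-\lambda)_+^2 .$$
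Let $x_{gt}$ have $\lfloor\varepsilon n\rfloor$ entries equal to $n$ and all others zero. Take $s=\|\cdot\|_1$, $R=\|x_{gt}\|_1-\kappa\sqrt n$, $\sigma^2=\varepsilon$ and $\alpha=q+\sigma^2$. For large $\lambda$ we have $\omega<\alpha<1$. Since $\operatorname{dist}(0,\mathcal D)$ is bounded, we may again assume that $\Delta$ exists.

By the law of large numbers, the projection of $x_{gt}+g$ onto $\mathcal K$ is soft thresholding at level $(\lambda+o_P(1))/\sqrt n$, and
$$\|\mathcal P_{\mathcal D}(g)\|^2\to q,\qquad g^T\mathcal P_{\mathcal D}(g)\to\omega .$$
Derivatives of convex functions converge wherever the limit is differentiable. Thus $\Delta(1)^2=1-2\omega+q$ and $\Delta(1)\Delta'(1)=1-\omega$. It follows that $\Phi'(1)=0$ and $\Phi(1)=\alpha-\omega>0$. By strict convexity $\Phi$ grows at least linearly, so Condition 4.1 holds with $\tau_{LS}=1$. Proposition 4.2 gives $k_{LS}/n\to\omega$ and $\|h\|^2\to q$.

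Because $\|h\|$ is bounded in probability, $x_*$ is positive on the support of $x_{gt}$ with probability tending to one. Then $h$ is supported on the $k+1$ nonzero coordinates of $x_*$, and $\operatorname{sign}(x_*)^Th=-\kappa\sqrt n$. Therefore $\|\Pi h\|^2=\|h\|^2-\kappa^2n/(k+1)$, and
$$\theta_{LS}\to\theta:=\frac{q-\kappa^2/\omega}{\alpha}.$$
As $\lambda\to\infty$ we have $\alpha\sim q\sim\varepsilon\lambda^2$, $\kappa\sim\varepsilon\lambda$ and $\omega\sim2\varepsilon$. So $\theta\to\frac12$, $\theta^c_{LS}\to0$ and $\Lambda_{LS}(\omega,\theta)/\Lambda_{LS}(\omega,0)\to\frac12$. Theorem 3.2 with a large fixed $\lambda$ completes the proof. ∎

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*, Ann. Statist., 40 (2012).

[2] K. Asgari, A. Montanari and B. Saeed, *Local minima of the empirical risk in high dimension: General theorems and convex examples*, arXiv preprint, 2025.

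[3] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[4] J. Baik, G. Ben Arous and S. Péché, *Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices*, Ann. Probab., 33 (2005).

[5] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[6] P. C. Bellec and C.-H. Zhang, *Second-order Stein: SURE for SURE and other applications in high-dimensional inference*, Ann. Statist., 49 (2021).

[7] F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math., 227 (2011).

[8] J. V. Burke and J. J. Moré, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988).

[9] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Springer, 1988.

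[10] Q. Han, *Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions*, Ann. Statist., 51 (2023).

[11] J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor, *Exact post-selection inference, with application to the lasso*, Ann. Statist., 44 (2016).

[12] J. Liang, J. Fadili and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017).

[13] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[14] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.

[15] S. Oymak, B. Recht and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, IEEE Trans. Inform. Theory, 64 (2018).

[16] M. Stojnic, *A framework to characterize performance of LASSO algorithms*, arXiv:1303.7291, 2013.

[17] C. Thrampoulidis and B. Hassibi, *Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values*, arXiv:1503.07236, 2015.

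[18] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, in Conference on Learning Theory, 2015.

[19] T. Tirer and R. Giryes, *Back-projection based fidelity term for ill-posed linear inverse problems*, IEEE Trans. Image Process., 29 (2020).

[20] T. Tirer and R. Giryes, *On the convergence rate of projected gradient descent for a back-projection based objective*, SIAM J. Imaging Sci., 14 (2021); arXiv:2005.00959.

[21] T. Vu and R. Raich, *On asymptotic linear convergence of projected gradient descent for constrained least squares*, IEEE Trans. Signal Process., 70 (2022).

[22] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist., 8 (1980).
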